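# THE PRICE OF SEARCHING: EXACT APPROXIMATION THRESHOLDS FOR LINEAR FORECASTS UNDER FRESH CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expected interval score after a fresh calibration pool is cheap to assess for a given forecast. We determine how well it can be minimized over linear forecasts. Fix the pool size $m$, a level $\alpha\ge 1/(m+1)$ and a bound on the variation of a given scale function. Assuming $\mathrm P\ne\mathrm{NP}$, we find the exact worst-case ratio achievable in polynomial time for three families: linear centers, linear endpoints with nonnegative correction, and linear endpoints with signed correction. The dimension is part of the input, and the output must belong to the family. When $\alpha(m+1)\ge2$, each threshold is attained by a classical regression program that never uses $m$. At 90 percent coverage, $m=19$ and constant scale, quantile regression attains the threshold of about 1.26 under nonnegative correction. Signed correction with midpoint collapse raises the threshold to about 12.6, and least absolute deviations attains it. When calibration uses the pool maximum, the thresholds take a different form, and the nonnegative family can be optimized exactly. The lower bounds hold even when the population is known, and they also apply to the complete-subset estimate of the risk.

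## 1 INTRODUCTION

Suppose a forecaster fits a linear model whose intervals will be calibrated on $m$ new observations. Should the fit anticipate that calibration? Anonymous (2026) propose judging a forecast by its *fresh risk*, the expected interval score after an independent pool of size $m$. From $N$ observations, they compute the complete-subset estimate of this risk in $O(N\log N)$ operations per candidate. Their candidates are fixed in advance. The natural next step is to minimize the same risk over a model family.

For example, take $m=19$ and 90 percent coverage. One point forecast errs by 1 on four percent of days. Another errs by 100 on .04 percent of days. Both are otherwise exact. Their raw scores are equal, but calibration makes the first about 25 percent worse than the second (Table 1). A fit that anticipates calibration should prefer the second. We show that in a linear family it can be NP-hard to tell whether such a forecast exists.

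| | Frequent small errors | Rare large errors |
|---|---|---|
| Before calibration | .800 | .800 |
| Fresh calibration pool | 1.010 | **.805** |

Table 1: Expected interval scores at $m=19$, $\alpha=.1$ and unit scale, rounded from equation 4.

**Contributions.** First, we bound the ratio of the fresh risk to the score after the best fixed widening. Under nonnegative correction and a bounded scale, the bound is sharp at every finite rank and needs only first moments (Section 3). Second, linear programs approximate the best fresh risk in three linear families, and every better ratio is NP-hard (Theorem 1 and Sections 3–4). Unless calibration uses the pool maximum, these optimal programs ignore the pool. Third, we find the thresholds at the pool maximum, where one family is solvable exactly for fixed $m$. Fourth, the lower bounds transfer to the complete-subset estimate, and with a varying scale they do not vanish as the pool grows (Section 5).

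## 2 The Fresh Risk of a Linear Forecast

Fix an integer $m\ge1$ and rationals $\alpha\in(0,1)$ and $\kappa\ge1$. Put $d=m+1$, $k=\lceil d(1-\alpha)\rceil$ and $s=d-k=\lfloor d\alpha\rfloor$. We assume $s\ge1$, since otherwise the calibrated interval is infinite.

An observation, or *row*, has features $\phi$, a scale $c\in[1,\kappa]$ and an outcome $y$. A forecast $f$ assigns it a center $z$ and a half-width $v\ge0$. Its error is $e=|y-z|$ and its residual is $r=(e-v)/c$. The signed correction $q$ is the $k$th smallest residual in a pool of $m$ rows. The nonnegative correction is the positive part of that value. A query row receives center $z$, half-width $h$ and interval score $\ell$ (Gneiting & Raftery, 2007), where

$$h=(v+cq)_+,\qquad \ell=2h+\frac2\alpha(e-h)_+ .\tag{1}$$

The positive part in $h$ is midpoint collapse. The fresh risk $R_m(f)$ is the mean of $\ell$ when the pool and query are IID. These are the conventions of Anonymous (2026).

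We use three elementary facts. The score lies between $2\max(e,h)$ and $(2/\alpha)\max(e,h)$. It is $(2/\alpha)$-Lipschitz in each of $e$ and $h$. Under signed correction, adding a constant multiple of $c$ to $v$ changes no issued interval.

**The search problem.** An instance is a list of $n$ rational rows with $\phi\in\mathbb Q^D$. Repetitions are allowed, and $D$ is part of the input. The population is uniform on the list, so an algorithm knows it exactly. A linear forecast has

$$z=\theta^\top\phi,\qquad v=\omega^\top\phi+tc,$$

with $v\ge0$ on every row and no other restriction on the coefficients. We study three families.

- The **center family** has $v=0$, and the two corrections coincide. This is split conformal regression with normalized absolute residuals.
- The **nonnegative family** contains all linear forecasts and uses nonnegative correction.
- The **signed family** contains all linear forecasts and uses signed correction, as in conformalized quantile regression (Romano et al., 2019).

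Let OPT be the infimum of $R_m$ over the family. An algorithm has *ratio* $\rho$ if it always returns a member of the family with fresh risk at most $\rho\cdot\mathrm{OPT}$.

**Two constants.** Define

$$T(p)=\Pr\{\mathrm{Bin}(m,p)\ge s\},\qquad \pi_-(p)=\frac{p}{p+\kappa(1-p)},\qquad \pi_+(p)=\frac{\kappa p}{\kappa p+1-p},$$

$$\rho_{\rm o}=1+\sup_{0<p<1}T(p)\Big(\frac{\alpha}{\pi_-(p)}-1\Big)_+,\qquad 
\rho_{\rm u}=1+\sup_{0<p<1}\{1-T(p)\}\Big(\frac{\pi_+(p)}{\alpha}-1\Big)_+ .\tag{2}$$

The first measures the cost of overwidening, and the second the cost of underwidening. Both exceed one. They are finite because $T(p)\le mp$ and $\pi_-(p)\ge p/\kappa$.

| Family | $s\ge2$ | $s=1$ (pool maximum) |
|---|---|---|
| Center | $\max\{\rho_{\rm o},\rho_{\rm u}\}$ | $\rho_{\rm u}$ |
| Nonnegative | $\rho_{\rm o}$ | $1$ |
| Signed | $\rho_{\rm o}/\alpha$ | $(m+\kappa/\alpha)/(m+\kappa)$ |

Table 2: Exact approximation thresholds.

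**Theorem 1** (Exact thresholds)**.** *Fix $m,\alpha,\kappa$ as above and one of the three families, and let $\rho$ be its entry in Table 2. A linear program of polynomial size gives an algorithm with ratio $\rho$. For $s\ge2$ this program does not depend on $m$. For every $1\le\rho'<\rho$, achieving ratio $\rho'$ is NP-hard.*

## 3 What a Linear Program Guarantees

Write $\bar c=\mathbb Ec$. At a level $u\ge0$, a forecast has an ordinary tail and a scale-weighted tail,

$$p_u=\Pr(r>u),\qquad \pi_u=\mathbb E[c\,\mathbf 1\{r>u\}]/\bar c .$$

Its mean score after a fixed widening $q\ge0$ is

$$G_f(q)=\mathbb E\Big[2(v+cq)+\frac2\alpha(e-v-cq)_+\Big].\tag{3}$$

Let $R^\circ(f)=\min_{q\ge0}G_f(q)$. This criterion does not involve the pool.

**Proposition 1** (The cost of a finite pool)**.** *Consider any population with $1\le c\le\kappa$ and any forecast with $\mathbb E(e+v)<\infty$. Put $W(p,\pi)=T(p)+\{1-T(p)\}\pi/\alpha$. Under nonnegative correction,*

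$$R_m(f)=2\mathbb Ev+2\bar c\int_0^\infty W(p_u,\pi_u)\,du,\qquad 
R^\circ(f)=2\mathbb Ev+2\bar c\int_0^\infty\min\{1,\pi_u/\alpha\}\,du.\tag{4}$$

*Consequently $R^\circ(f)\le R_m(f)\le\max\{\rho_{\rm o},\rho_{\rm u}\}R^\circ(f)$. No smaller constant is valid for all such populations and forecasts.*

**Why two constants appear.** In units of $2\bar c$, widening through level $u$ costs 1, and stopping below it costs $\pi_u/\alpha$. The best widening takes the cheaper option. The pool instead widens with probability $T(p_u)$. It can err in either direction, and a varying scale lets $p_u$ differ from $\pi_u$.

---

**Algorithm 1** Fit a linear forecast for fresh calibration

**If $s\ge2$:**

1. *Center.* Minimize $G_f(q)$ jointly over $\theta$ and $q\ge0$, and return $\theta$.
2. *Nonnegative.* Minimize the raw score $G_f(0)$ over the family.
3. *Signed.* Minimize $\mathbb E|y-\theta^\top\phi|$, and return this center with $v=0$.

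**If $s=1$,** with expectations over IID rows indexed by $l$:

4. *Center or nonnegative.* Minimize $J(f)=\mathbb E\min\{G_f(q):q\ge\max(0,r_1,\dots,r_m)\}$. In the nonnegative family, then add $u^*c$ to $v$, where $u^*$ is the smallest minimizer of $G_f$ on $[0,\infty)$.
5. *Signed.* Minimize $M(f)=\frac2d\,\mathbb E\sum_{l=1}^d\{v_l+c_l\max(r_1,\dots,r_d)\}$.

---

Step 1 is an unregularized, scale-weighted form of $\nu$-support vector regression (Schölkopf et al., 2000). Step 2 is noncrossing quantile regression at levels $\alpha/2$ and $1-\alpha/2$ (Koenker & Bassett, 1978). Step 3 is least absolute deviations. Steps 4 and 5 exploit the convexity of the largest residual, which lower order statistics lack.

**Proposition 2** (Attaining the thresholds)**.** *For fixed $m$, Algorithm 1 runs in polynomial time and has the ratios in Table 2.*

## 4 Improvements That Are Hard to Find

### 4.1 Three changes with mean zero

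Let $B\sim\mathrm{Bernoulli}(p)$ with $0<p<1$. Choose $c_0,c_1\in[1,\kappa]$, and set $c=c_B$, $y=cB$ and $\pi=pc_1/\bar c$. The zero forecast has residual $B$, so its fresh risk is

$$R_0=2\bar c\,W(p,\pi).$$

We change it using a covariate $H$ with $\mathbb E[H\mid B]=0$. Fix $0<\delta<1$.

- **Concentration.** Set $H=0$ when $B=0$. When $B=1$, set $H=1$ with probability $1-\delta$ and $H=1-1/\delta$ otherwise. Use $z=cH$ and $v=0$. Errors become too rare for the pool to notice.
- **Leveling.** Set $H=0$ when $B=1$, and let $H$ be a uniform sign when $B=0$. Use $z=cH$ and $v=0$. Every residual becomes 1, so the correction is deterministic.
- **Collapse.** Take $H$ as in concentration. Use $z=0$, $v=c(H+t)$ with $t\ge1/\delta$, and signed correction. Midpoint collapse discards the negative values of $H$.

**Proposition 3** (The value of each change)**.** *The changed forecast has fresh risk*

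$$R_\star=\begin{cases}2\bar c\,W(\delta p,\delta\pi)/\delta,&\text{concentration},\\ 2\bar c,&\text{leveling},\\ 2\bar c\,\big[\{1-T(\delta p)\}\,\pi\,(1-\delta+\delta/\alpha)+T(\delta p)/\delta\big],&\text{collapse}.\end{cases}\tag{5}$$

*Assign concentration and leveling to the center family, concentration with $\pi\le\alpha$ to the nonnegative family, and collapse to the signed family. For every entry $\rho>1$ of Table 2 and every $\rho'<\rho$, an assigned change with rational parameters has $R_0/R_\star>\rho'$.*

These examples also settle a question about fixed lists, with no complexity assumption. Under nonnegative correction, choosing from a list by $R^\circ$ instead of $R_m$ loses at most the factor $\max\{\rho_{\rm o},\rho_{\rm u}\}$. For $s\ge2$, lists of two point forecasts approach this factor without ties (Appendix B).

### 4.2 Hiding the change

**Proposition 4** (Hardness of finding a gain)**.** *Fix a family, a change assigned to it with rational parameters, and $0<\eta<(R_0-R_\star)/2$. It is NP-hard to distinguish instances with $\mathrm{OPT}\le R_\star+\eta$ from instances with $\mathrm{OPT}\ge R_0-\eta$. This holds even when the zero forecast is promised to have fresh risk at most $R_0+\eta$.*

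An efficient algorithm therefore cannot tell a nearly optimal default from one that can be improved by almost the full factor $\rho$, unless $\mathrm P=\mathrm{NP}$.

**Why the change can be hidden.** Coefficient vectors encode fractional labelings of a Label Cover instance. A row presents a table of independent copies of $H$, one for each label. A true labeling reads one entry and reproduces $H$. If no good labeling exists, every coefficient vector of moderate norm spreads its weight thinly, and the entries average to nearly zero. A small set of extra rows makes vectors of large norm expensive. The fresh risk is not monotone in the errors, so we compare scores directly on the pools and queries that avoid all exceptional rows.

## 5 Consequences: Exact Estimates, Large Pools and Continuous Noise

**The complete-subset estimate.** For a list of $N\ge d$ rows, let $U_N(f)$ average the score over all ordered tuples of $d$ distinct indices, with the last index as query. This is the statistic computed by Anonymous (2026). Write $(N)_d=N(N-1)\cdots(N-d+1)$.

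**Corollary 1** (Minimizing the exact estimate)**.** *In the setting of Theorem 1, minimizing $U_N$ over the family within any ratio $1\le\rho'<\rho$ is NP-hard. For $s\ge2$, Algorithm 1 achieves ratio $\rho N^d/(N)_d$ for $U_N$.*

The lower bounds cover every polynomial-time procedure that proposes members of the family, evaluates them exactly and returns one. The proposals may be adaptive or follow gradients of any surrogate.

**Proposition 5** (Large pools)**.** *For fixed $\alpha$ and $\kappa$, as $m\to\infty$,*

$$\rho_{\rm o}\to\alpha+\kappa(1-\alpha),\qquad \rho_{\rm u}\to\frac{\kappa}{1-\alpha+\kappa\alpha}.$$

*For $\kappa=1$, both equal $1+(b+o(1))\sqrt{(1-\alpha)/(\alpha m)}$. Here $b=\max_{x\ge0}x\Phi(-x)\approx.170$, and $\Phi$ is the standard normal distribution function.*

| Pool and scale | Center | Nonnegative | Signed |
|---|---|---|---|
| $m=9$, $\kappa=1$ | 1.14 | 1 | 1.9 |
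| $m=19$, $\kappa=1$ | 1.26 | 1.26 | 12.6 |
| $m\to\infty$, $\kappa=1$ | 1 | 1 | 10 |
| $m\to\infty$, $\kappa=2$ | 1.9 | 1.9 | 19 |

Table 3: Thresholds at $\alpha=.1$, rounded.

Taking $p=1/2$ in equation 2 shows that $\rho_{\rm o}\to\infty$ as $\kappa\to\infty$. For $s\ge2$ and unrestricted positive scales, every constant ratio is thus NP-hard in all three families.

**Continuous noise.** Add independent noise of mean absolute value $\epsilon$ to every outcome. The query error moves by at most $\epsilon$ in mean, and the correction by at most $m\epsilon$ in mean. Every fresh risk therefore moves by at most $2d\kappa\epsilon/\alpha$, uniformly over forecasts. The gap in Proposition 4 survives sufficiently small Gaussian noise of fixed variance.

## 6 Related Work

**The risk of a finite pool.** Anonymous (2026) supply the target, both corrections and the cancellation of $t$. They also give a tail integral for center forecasts and use populations with two scale values to bound label costs. Their lower bounds concern information about fixed candidates. Ours concern computation when the population is known. Dhillon et al. (2024) express expected conformal set size through binomial tails. Manokhin (2026, Theorem 3) gives the corresponding identity for the interval score without collapse, with additive bounds under density assumptions. Equation 4 is a version of these identities. Besbes & Mouchtaki (2023) reduce the worst relative regret of newsvendor order statistics to Bernoulli laws, and the constant $b$ appears in their asymptotics. Proposition 1 adapts that idea to the interval score with a varying scale. The program behind $R^\circ$ is that of Rockafellar & Uryasev (2000).

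**Training for calibration.** Bellotti (2020), Stutz et al. (2022) and Xie et al. (2024) train or boost models for their performance after calibration. Le Bars & Humbert (2025) bound the excess length of an empirical quantile-error minimizer, which they approximate by smoothing. Theorem 1 gives the limit for efficient methods of this kind when the criterion is the interval score and the family is linear.

**Hardness of fitting.** Least-quantile regression is NP-hard (Bernholt, 2006). So is satisfying even a small fraction of a nearly satisfiable linear system (Guruswami & Raghavendra, 2009). Gao et al. (2025) prove hardness of properly learning small confidence balls. Those objectives ignore the size of a miss, while the interval score charges for it and admits finite ratios. We know of no earlier hardness result for the calibrated interval score. Encoding Label Cover as a linear subspace, then separating coordinate vectors from spread vectors by a random test, is a technique used by Guruswami et al. (2016) and Briët et al. (2017). We add the three changes, the control of unconstrained center and width coefficients, and the matching algorithms. The conclusion resembles approximation resistance (Håstad, 2001), with ordinary regression in place of a random assignment.

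## 7 Conclusion

Cheap assessment of the fresh risk does not lead to cheap minimization. For the three linear families and $s\ge2$, a regression that ignores the pool already has the best polynomial-time worst-case ratio, unless $\mathrm P=\mathrm{NP}$. At the pool maximum, convexity gives different optimal programs and solves the nonnegative family exactly. Table 2 gives the threshold for every finite rank and every scale bound.

## 8 Limitations

The thresholds are worst-case statements in growing dimension, and the constants in the reduction are large. They do not predict how calibration-aware training performs on a particular dataset. The output must belong to the stated family, with the given scale. We prove no lower bound for nonlinear outputs or learned scales. The upper bounds allow any features, but the hard instances supply no intercept for the center, and requiring one could lower the thresholds. The upper bounds assume a known population and carry no sampling guarantee. For $s=1$ the programs have size $n^{O(m)}$, and we transfer only the lower bounds to $U_N$.

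## GUIDE TO THE APPENDICES

Appendix A proves the upper bounds. Appendix B evaluates the three changes. Appendix C gives the reduction and completes Theorem 1. Appendix D proves the results of Section 5.

## A THE UPPER BOUNDS

### A.1 Proof of Proposition 1

For $q\ge0$ no interval collapses. Integrating the tail of $c(r-q)_+$ in equation 3 gives

$$G_f(q)=2\mathbb Ev+2\bar c\int_0^\infty\big[\mathbf 1\{q>u\}+\mathbf 1\{q\le u\}\,\pi_u/\alpha\big]\,du.\tag{6}$$

The correction exceeds $u\ge0$ exactly when at least $m-k+1=s$ pool residuals do. This has probability $T(p_u)$, which proves the formula for $R_m$.

The function $\pi_u$ is nonincreasing and right-continuous, and it tends to zero. Hence $u^*=\min\{u\ge0:\pi_u\le\alpha\}$ exists. The choice $q=u^*$ minimizes every integrand in equation 6, and it is the smallest minimizer of $G_f$. This proves the formula for $R^\circ$.

Since $1\le c\le\kappa$, we have $\pi_-(p_u)\le\pi_u\le\pi_+(p_u)$. Also, $W$ is a convex combination of $1$ and $\pi/\alpha$, and for $\pi>0$,

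$$W(p,\pi)=\frac\pi\alpha\Big[1+T(p)\Big(\frac\alpha\pi-1\Big)\Big]=1+\{1-T(p)\}\Big(\frac\pi\alpha-1\Big).\tag{7}$$

Therefore

$$\begin{aligned}\pi_u\le\alpha&\ \Longrightarrow\ \pi_u/\alpha\le W(p_u,\pi_u)\le\min\{1,\ \rho_{\rm o}\pi_u/\alpha\},\\ \pi_u\ge\alpha&\ \Longrightarrow\ 1\le W(p_u,\pi_u)\le\min\{\pi_u/\alpha,\ \rho_{\rm u}\}.\end{aligned}\tag{8}$$

The cases $p_u=0$ and $p_u=1$ are immediate. Integrating and using $\mathbb Ev\ge0$ gives both inequalities.

For sharpness, take the zero forecast of Section 4.1. Its ratio $R_m/R^\circ$ is $W(p,\pi)/\min\{1,\pi/\alpha\}$. The scales $(c_0,c_1)=(\kappa,1)$ give $\pi=\pi_-(p)$, and $(1,\kappa)$ give $\pi=\pi_+(p)$. By equation 7, suitable values of $p$ approach $\rho_{\rm o}$ and $\rho_{\rm u}$, respectively. □

### A.2 Proof of Proposition 2

**Running time.** Each $r_i$ is a maximum of two affine functions of the coefficients. Each row's term in $G_f(q)$ is a maximum of three affine functions of the coefficients and $q$. Steps 1–3 are thus linear programs.

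For steps 4 and 5, introduce one variable $q_I$ for each tuple $I$ of $m$ or $d$ row indices, respectively. Require $q_I\ge r_i$ for all $i\in I$, and also $q_I\ge0$ in step 4. The objectives are the averages over $I$ of $G_f(q_I)$ and $(2/d)\sum_{i\in I}(v_i+c_iq_I)$. These programs have $n^{O(m)}$ constraints.

Every program is feasible with nonnegative objective, so a rational optimum can be found in polynomial time. Below, $\hat f$ is that optimum and $f$ is any member of the family.

**Step 1.** The program minimizes $R^\circ$. With $\rho=\max\{\rho_{\rm o},\rho_{\rm u}\}$, Proposition 1 gives

$$R_m(\hat f)\le\rho R^\circ(\hat f)\le\rho R^\circ(f)\le\rho R_m(f).$$

**Step 2.** The family is closed under widening, so $G_{\hat f}(0)\le R^\circ(f)$. Taking $f=\hat f$ shows that $u^*=0$ for $\hat f$. Its weighted tails are therefore at most $\alpha$ at every level. The first line of equation 8 gives

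$$R_m(\hat f)\le\rho_{\rm o}G_{\hat f}(0)\le\rho_{\rm o}R^\circ(f)\le\rho_{\rm o}R_m(f).$$

**Step 3.** Since $\hat f$ has $v=0$, its residuals are nonnegative and equation 4 applies. Both lines of equation 8 imply $W(p_u,\pi_u)\le\rho_{\rm o}\pi_u/\alpha$. Moreover $\bar c\int_0^\infty\pi_u\,du=\mathbb Ee_{\hat f}$. As every score is at least $2e$,

$$R_m(\hat f)\le\frac{\rho_{\rm o}}\alpha\,2\mathbb Ee_{\hat f}\le\frac{\rho_{\rm o}}\alpha\,2\mathbb Ee_f\le\frac{\rho_{\rm o}}\alpha R_m(f).$$

**Step 4.** Here the correction is $q=\max(0,r_1,\dots,r_m)$. Convexity of $G_f$ and equation 6 give

$$J(f)=\mathbb E\,G_f(\max\{q,u^*\})=2\mathbb Ev+2\bar c\Big[u^*+\int_{u^*}^\infty W(p_u,\pi_u)\,du\Big].$$

For $u<u^*$, equation 8 gives $1\le W(p_u,\pi_u)\le\rho_{\rm u}$. Hence $J(f)\le R_m(f)\le\rho_{\rm u}J(f)$, which proves the ratio for the center family.

In the nonnegative family, adding $u^*c$ to $v$ lowers every residual by $u^*$. The total widening after calibration is then $u^*+(q-u^*)_+=\max\{q,u^*\}$. The returned forecast thus has fresh risk exactly $J(\hat f)\le J(f)\le R_m(f)$, and it is optimal.

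**Step 5.** Draw $d$ IID rows and let each serve once as the query. Mark a row of largest residual by $*$. Let $g\ge0$ be the gap from $r_*$ to the largest of the other residuals.

An unmarked query $l$ receives correction $r_*$. Since $v_l+c_lr_*\ge e_l$, its score is $2(v_l+c_lr_*)$. The marked query receives half-width $(e_*-c_*g)_+=e_*-\Delta$, where $\Delta=\min\{e_*,c_*g\}$. Its score is $2e_*+2(1/\alpha-1)\Delta$, and $e_*=v_*+c_*r_*$. The $d$ scores therefore sum to $2\Sigma+2(1/\alpha-1)\Delta$, where

$$\Sigma=\sum_l(v_l+c_lr_*)=\sum_le_l+\sum_lc_l(r_*-r_l)\ \ge\ e_*+mg\ \ge\ (1+m/\kappa)\Delta.$$

Divide by $d$ and take expectations. Since $M(f)=2\mathbb E\Sigma/d$,

$$M(f)\le R_m(f)\le\Big(1+\frac{1/\alpha-1}{1+m/\kappa}\Big)M(f)=\frac{m+\kappa/\alpha}{m+\kappa}\,M(f).$$

A minimizer of $M$ has the stated ratio. □

## B THE THREE CHANGES

**Proof of Proposition 3.** Under concentration, the residual $|B-H|$ equals $1/\delta$ on an event of probability $\delta p$ and weighted probability $\delta\pi$. It is zero elsewhere, so equation 4 gives the first formula. Under leveling, every residual and correction equals 1, and the score is $2c$.

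Under collapse, the residual is $B-H-t$. Hence $q+t$ equals $1/\delta$ with probability $T(\delta p)$ and is zero otherwise.

- If $q+t=1/\delta$, then $h=c(H+1/\delta)\ge cB$. Every query is covered, and the mean score is $2\bar c/\delta$ because $\mathbb E[cH]=0$.
- If $q+t=0$, then $h=cH_+$. The score is $0$ when $B=0$, $2c_1$ when $H=1$, and $2c_1/\alpha$ when $H<0$. Its mean is $2\bar c\pi(1-\delta+\delta/\alpha)$.

This proves equation 5. As $\delta\to0$, the quotient $T(\delta p)/\delta$ tends to $0$ if $s\ge2$ and to $mp$ if $s=1$. Equation 7 now gives four cases.

1. *Concentration, $s\ge2$, $(c_0,c_1)=(\kappa,1)$.* Here $R_0/R_\star\to\alpha W(p,\pi)/\pi$. Its supremum over $p$ with $\pi_-(p)<\alpha$ is $\rho_{\rm o}$.
2. *Leveling, any $s$, $(c_0,c_1)=(1,\kappa)$.* Here $R_0/R_\star=W(p,\pi_+(p))$, with supremum $\rho_{\rm u}$.
3. *Collapse, $s\ge2$, $(c_0,c_1)=(\kappa,1)$.* Here $R_0/R_\star\to W(p,\pi)/\pi$, with supremum $\rho_{\rm o}/\alpha$.
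4. *Collapse, $s=1$, $(c_0,c_1)=(1,\kappa)$.* Here $R_0/R_\star\to W(p,\pi)/(\pi+mp)$. As $p\to0$, we have $\pi/p\to\kappa$ and $W/p\to m+\kappa/\alpha$. The ratio tends to $(m+\kappa/\alpha)/(m+\kappa)$.

By continuity, $p$ and $\delta$ may be taken rational. These cases cover every entry above one in Table 2. □

**Two candidates without ties.** In cases 1 and 2, compare the zero forecast with the center $(1+\epsilon)cH$, for $\epsilon>0$.

In case 1, both forecasts have weighted tails at most $\pi<\alpha$. Thus $R^\circ=(2/\alpha)\mathbb Ee$, and the change multiplies it by $1+2\epsilon(1-\delta)$. In case 2, take $\pi>\alpha$. The zero forecast has $R^\circ=2\bar c$. The changed residual is $1+\epsilon(1-B)$, so its $R^\circ$ is larger by equation 4.

In both cases $R^\circ$ strictly prefers the zero forecast, while the ratio of fresh risks tends to $R_0/R_\star$ as $\epsilon\to0$.

## C THE REDUCTION

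### C.1 Label Cover and its linear space

A Label Cover instance has disjoint finite vertex sets $V_L,V_R$, an alphabet $[Q]$ and a nonempty list of edges. An edge is a triple $(i,j,\psi)$ with $i\in V_L$, $j\in V_R$ and $\psi:[Q]\to[Q]$. A labeling $\lambda$ of the vertices satisfies the edge if $\psi(\lambda(i))=\lambda(j)$. The *value* is the largest fraction of edges satisfied by one labeling.

**Label Cover theorem** (Arora et al., 1998; Raz, 1998)**.** *For every $\tau\in(0,1)$ there is a constant $Q$ such that it is NP-hard to distinguish instances of value 1 from instances of value at most $\tau$.*

Let $\mathcal L$ be the linear space of all collections $x=(x_w)$, with one vector $x_w\in\mathbb R^Q$ per vertex, such that

$$x_j(b)=\sum_{a:\,\psi(a)=b}x_i(a)\quad\text{for every edge }(i,j,\psi)\text{ and every }b\in[Q].\tag{9}$$

Entries may be negative. Expectations involving $i$ and $j$ are over a uniform edge.

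**Lemma 1** (Small value forces spreading)**.** *If the value is at most $\tau$, then every $x\in\mathcal L$ satisfies*

$$\mathbb E\|x_j\|_2^{2/3}\le\tau^{1/3}\,(\mathbb E\|x_i\|_1)^{2/3}.$$

*Proof.* Equation 9 gives $\|x_j\|_1\le\|x_i\|_1$ on every edge. Put $\gamma=\|x_j\|_\infty/\|x_i\|_1$, with $\gamma=0$ when $x_i=0$.

Label each $j\in V_R$ by a coordinate of $x_j$ of largest magnitude. Label each $i\in V_L$ by $a$ with probability $|x_i(a)|/\|x_i\|_1$, or arbitrarily if $x_i=0$. By equation 9 and the triangle inequality, each edge is satisfied with probability at least $\gamma$. Thus $\mathbb E\gamma\le\tau$.

Finally, $\|x_j\|_2^2\le\|x_j\|_\infty\|x_j\|_1\le\gamma\|x_i\|_1^2$. Take cube roots and apply Hölder's inequality with exponents $3$ and $3/2$. □

### C.2 Proof of Proposition 4

**Constants.** Let $\nu=\max_{b\in\{0,1\}}\mathbb E[H^2\mid B=b]$. All three changes have $\mathbb E[|H|\mid B]\le2$. Choose a rational $\mu\in(0,1)$ such that

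$$6d^2\kappa(\kappa+1/\alpha)\mu\le\eta,\qquad (6d+8)\kappa\mu/\alpha\le\eta.\tag{10}$$

Then set

$$\beta=\{(1-\mu)(1-p)\}^m,\qquad \Lambda=\frac{R_0}{\beta\mu},\qquad \tau=\min\Big\{\frac12,\frac{\mu^5}{\nu\Lambda^2}\Big\}.$$

Choose $Q$ last, from the Label Cover theorem.

**The rows.** Given a Label Cover instance, compute a rational basis of $\mathcal L$ by Gaussian elimination. In this basis a linear functional on $\mathcal L$ is a feature vector, and the coefficient vectors $\theta,\omega$ range over $\mathcal L$. If $\mathcal L=\{0\}$, use one feature equal to zero.

To draw a row, first draw a uniform edge $(i,j,\psi)$.

- With probability $1-\mu$, produce a **main row**. Draw $B\sim\mathrm{Bernoulli}(p)$. Given $B$, draw a table $\xi\in\mathbb Q^Q$ of independent copies of $H$ conditional on $B$. Set $c=c_B$ and $y=cB$. The feature is the functional $x\mapsto c\langle\xi,x_j\rangle$.
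- With probability $\mu$, produce a **norm row**. Draw a uniform $a\in[Q]$ and a uniform sign $\sigma$. Set $c=1$ and $y=0$. The feature is the functional $x\mapsto\sigma Q\,x_i(a)$.

Apart from the edge, these draws have a constant number of outcomes with fixed rational probabilities. The law is therefore uniform on a list with a constant number of rows per edge. The list can be written in polynomial time.

**Completeness.** Suppose $\lambda$ satisfies every edge. Let $x^\star_w$ be the coordinate vector of $\lambda(w)$, so that $x^\star\in\mathcal L$. On a main row, the feature evaluates at $x^\star$ to $c\,\xi_{\lambda(j)}$. The pair $(B,\xi_{\lambda(j)})$ has the law of $(B,H)$.

For concentration or leveling, take $\theta=x^\star$ and $v=0$. For collapse, take $\theta=0$, $\omega=x^\star$ and $t=\max\{Q,1/\delta\}$. This makes $v\ge0$ on every row. Signed correction cancels $t$, so we may calculate scores as if $t=0$.

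Conditional on all $d$ rows being main rows, the mean score is $R_\star$. For the remaining event, put $A_l=e_l+|\omega^\top\phi_l|$ for each of the $d$ rows. The absolute correction is at most the sum of $A_l$ over the pool. Hence $h\le\kappa\sum_lA_l$ and

$$\ell\le2(\kappa+1/\alpha)\sum_{l=1}^dA_l .$$

The mean of $A_l$ is at most $3\kappa$ on a main row and equals 1 on a norm row. Some row is a norm row with probability at most $d\mu$. Conditioning on which rows are norm rows gives

$$\mathrm{OPT}\le R_\star+d\mu\cdot2(\kappa+1/\alpha)\cdot3\kappa d\le R_\star+\eta.$$

The same argument bounds the fresh risk of the zero forecast by $R_0+\eta$, whatever the value of the instance.

**Soundness.** Suppose the value is at most $\tau$, and let $f=(\theta,\omega,t)$ belong to the family. We show that $R_m(f)\ge R_0-\eta$. We may assume $R_m(f)\le R_0$.

*(i) The coefficients have bounded norm.* Every score is at least $2e$. On norm rows the mean of $e$ is $\mathbb E\|\theta_i\|_1$. Thus $R_0\ge2\mu\,\mathbb E\|\theta_i\|_1$.

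In the center family $\omega=0$. In the other two families, $H=0$ whenever $B=0$. A main row with $B=0$ then has zero feature, zero outcome and residual $-t$. With probability $\beta$ the entire pool consists of such rows. On that event $t+q\ge0$ under either correction, so

$$\ell\ge2h\ge2(\omega^\top\phi)_+ .$$

The independent query is a norm row with probability $\mu$. Because its sign is uniform, the mean of $2(\omega^\top\phi)_+$ on norm rows is $\mathbb E\|\omega_i\|_1$. Thus $R_0\ge\beta\mu\,\mathbb E\|\omega_i\|_1$. In every family,

$$\mathbb E\|\theta_i\|_1\le\Lambda,\qquad\mathbb E\|\omega_i\|_1\le\Lambda.$$

*(ii) The features have little effect on most rows.* Let $x$ be $\theta$ or $\omega$. Given $B$ and the edge, the entries of $\xi$ are independent and centered. The conditional second moment of $\langle\xi,x_j\rangle$ is thus at most $\nu\|x_j\|_2^2$. Jensen's inequality and Lemma 1 give, for a main row,

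$$\mathbb E|\langle\xi,x_j\rangle|^{2/3}\le(\nu\tau\Lambda^2)^{1/3}\le\mu^{5/3}.$$

By Markov's inequality, $|\langle\xi,x_j\rangle|>\mu$ with probability at most $\mu$. Call a row *good* if it is a main row with

$$|z|\le\mu c,\qquad|v-tc|\le\mu c.$$

A random row fails to be good with probability at most $3\mu$.

*(iii) On good rows the forecast is nearly featureless.* Let $f_t$ have center $0$ and half-width $tc$. If all $d$ rows are good, the residuals of $f$ and $f_t$ differ by at most $2\mu$. So do their corrections. At the query, their issued half-widths differ by at most $3\kappa\mu$ and their errors by at most $\kappa\mu$. Their scores therefore differ by at most $8\kappa\mu/\alpha$.

*(iv) A featureless forecast costs at least $R_0$.* In this step the pool and query are main rows.

In the center and signed families, $f_t$ issues the same intervals as the zero forecast. Put $t'=0$ for these families. In the nonnegative family, the condition $v\ge0$ on rows with zero feature forces $t\ge0$. Put $t'=\min\{t,1\}$. For $t\ge1$ the score of $f_t$ is $2tc$, so replacing $t$ by $t'$ never increases the score.

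Let $\ell'$ be the score of $f_{t'}$. It is at most $2\kappa/\alpha$, because $e\le c$ and $h\le c$. By equation 4,

$$\mathbb E\ell'=2\bar c\,\{t'+(1-t')W(p,\pi)\}\ge R_0,$$

where $\bar c$ and $\pi$ are those of Section 4.1. The inequality is an equality when $t'=0$. Otherwise the family is nonnegative, so $\pi\le\alpha$ and $W(p,\pi)\le1$.

*(v) Combining the bounds.* Draw $d$ independent main rows and evaluate $\ell'$ on them. Replace each row independently by a norm row with probability $\mu$, and evaluate the score $\ell$ of $f$ on the result. Let $\mathcal G$ be the event that all resulting rows are good. On $\mathcal G$ no row was replaced, and $\Pr(\mathcal G^c)\le3d\mu$. Since scores are nonnegative,

$$R_m(f)\ge\mathbb E[\ell\,\mathbf 1_{\mathcal G}]\ge\mathbb E[\ell'\mathbf 1_{\mathcal G}]-\frac{8\kappa\mu}\alpha\ge R_0-\frac{(6d+8)\kappa\mu}\alpha\ge R_0-\eta.$$

□

### C.3 Proof of Theorem 1

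Proposition 2 gives the upper bounds. Fix $1\le\rho'<\rho$. By Proposition 3, there are an assigned change and a rational $\eta>0$ with $\rho'(R_\star+\eta)<R_0-\eta$.

Run an algorithm of ratio $\rho'$ on the instance from Proposition 4. The fresh risk of its output can be computed in polynomial time by averaging over the $n^d$ tuples of rows. It is below $R_0-\eta$ if the Label Cover instance has value 1. It is at least $R_0-\eta$ if the value is at most $\tau$. The algorithm thus decides an NP-hard problem. □

Because the output can be checked, the same argument excludes randomized algorithms that succeed with probability $1/2$, unless $\mathrm{RP}=\mathrm{NP}$.

## D COMPLETE SUBSETS AND LARGE POOLS

### D.1 Proof of Corollary 1

**Lower bound.** Repeat each of the $n$ rows of a hard instance $K\ge d$ times, so that $N=nK$. Put $\zeta=(K)_d/K^d$, and note that $\zeta\le(N)_d/N^d$.

Each ordered $d$-tuple of original indices lifts to between $(K)_d$ and $K^d$ tuples of distinct new indices. Its probability under sampling without replacement therefore lies between $\zeta n^{-d}$ and $\zeta^{-1}n^{-d}$. Scores are nonnegative, so every forecast satisfies

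$$\zeta R_m(f)\le U_N(f)\le\zeta^{-1}R_m(f).$$

A large constant $K$ makes $\zeta$ close enough to one to preserve the gap in Appendix C.3.

**Upper bound.** Let $R_m$, $R^\circ$ and $\mathbb E$ refer to the uniform law on the given $N$ rows. Nonnegativity gives $U_N\le\{N^d/(N)_d\}R_m$. In view of steps 1–3 of Appendix A.2, it remains to show that $U_N(f)\ge2\mathbb Ee$, and that $U_N(f)\ge R^\circ(f)$ under nonnegative correction. The first follows from $\ell\ge2e$.

For the second, fix a level $u\ge0$ with $0<p_u<1$. Let $T'$ be the probability that the correction exceeds $u$ when the query residual does. Let $T''$ be this probability when the query residual does not. Neither depends on which such row is the query. In the first case one fewer exceeding row is available to the pool, so $T'\le T''$. In the tail integral for $U_N$, the term replacing $W(p_u,\pi_u)$ is

$$(1-\pi_u)T''+\pi_u\{T'+(1-T')/\alpha\}\ \ge\ T'+(1-T')\pi_u/\alpha\ \ge\ \min\{1,\pi_u/\alpha\}.$$

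When $p_u\in\{0,1\}$, the term equals $\min\{1,\pi_u/\alpha\}$. Integrating over $u$ completes the proof. □

### D.2 Proof of Proposition 5

Since $|s-m\alpha|<1$, Chebyshev's inequality gives

$$T(p)\le\frac{4p}{m(\alpha-p)^2}\quad(p\le\alpha-2/m),\qquad 1-T(p)\le\frac1{m(p-\alpha)^2}\quad(p>\alpha).\tag{11}$$

Fix a small $\epsilon>0$ and consider the term under the first supremum in equation 2. For $p\le\alpha-\epsilon$ and large $m$, it is at most $4\alpha\kappa/(m\epsilon^2)$, because $\pi_-(p)\ge p/\kappa$. For larger $p$, it is at most $\alpha/\pi_-(\alpha-\epsilon)-1$. At $p=\alpha+\epsilon$ we have $T(p)\to1$. Letting $m\to\infty$ and then $\epsilon\to0$ gives $\rho_{\rm o}\to\alpha/\pi_-(\alpha)$.

The term under the second supremum tends to zero uniformly for $p\ge\alpha+\epsilon$. For smaller $p$, it is at most $\pi_+(\alpha+\epsilon)/\alpha-1$. At $p=\alpha-\epsilon$ we have $T(p)\to0$. Hence $\rho_{\rm u}\to\pi_+(\alpha)/\alpha$. These are the stated limits.

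For $\kappa=1$, put $\sigma_m=\sqrt{\alpha(1-\alpha)/m}$. With $x\ge0$, the two terms are

$$T(p)\frac{\alpha-p}{p}\ \text{ at }p=\alpha-x\sigma_m,\qquad \{1-T(p)\}\frac{p-\alpha}{\alpha}\ \text{ at }p=\alpha+x\sigma_m .$$

Multiply each by $\alpha/\sigma_m$. By the Berry–Esseen theorem, both products converge to $x\Phi(-x)$ uniformly on bounded sets of $x$. For $x\ge1$ and large $m$, equation 11 bounds both by $4/\{\alpha(1-\alpha)x\}$. Their suprema therefore converge to $b$. Since $\sigma_m/\alpha=\sqrt{(1-\alpha)/(\alpha m)}$, the expansion follows. □
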